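# How Many Replicas Does Green Edge AI Inference Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running an inference task at several base stations lets them beamform its result jointly, which saves transmit power at the expense of computation. We determine how large this saving can be. Let $\gamma_k$ be the SINR targets, let $E=\sum_k\gamma_k/(1+\gamma_k)$, and let $P(r)$ be the least transmit power that meets the targets with at most $r$ replicas of each task. We prove that, for all channels and all integers $m>r>E$,
$$P(r)\le \frac{m-E+E/r}{r-E}\,P(m).$$
The factor does not depend on the SNR or on the numbers of users and antennas. It is exact for $r=1$ and optimal up to the term $E/r<1$ for every $r$. No finite factor exists when $r\le E$. The proof is a deterministic algorithm that combines volume sampling with power control. We extend the bound to per-base-station power budgets by counting replicas in total. Without such budgets, and with computation costs that depend only on the task, the algorithm minimizes overall power within a factor $\lceil E\rceil+3$. This matches the integrality gap of its convex relaxation up to a constant.

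## I. Introduction

In edge server inference, base stations (BSs) run trained models for mobile users and return the results over the downlink. A BS can help transmit a result only if it has computed that result. Cooperation therefore requires replicating tasks, and each replica consumes power. Yang *et al.* [1] modeled this trade-off as a group sparse beamforming problem and proposed a three-stage log-sum method for it. In their simulations, the number of executed tasks grows steeply with the signal-to-interference-plus-noise ratio (SINR) target.

This raises a structural question. *Given only the SINR targets, how many replicas can a task need, and how much transmit power can further replicas save?* Each beam disturbs the other $K-1$ users, so one might expect badly conditioned channels to require about $K$ replicas. We show that the answer is governed instead by the total load
$$E=\sum_{k=1}^K e_k,\qquad e_k=\frac{\gamma_k}{1+\gamma_k}.$$
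When inference results are short, low targets suffice and $E$ can be far below $K$.

Our contributions are as follows.

1. We show that the worst-case value of $P(r)/P(m)$ lies between $(m-E)/(r-E)$ and $(m-E+E/r)/(r-E)$ when $r>E$, and is infinite otherwise. In particular, $\lfloor E\rfloor+1$ replicas per task attain any targets that full cooperation attains.
2. We show that the same factor can be guaranteed at all $N$ BSs simultaneously, with at most $r(K+N)$ replicas in total.
3. We give a deterministic $(\lceil E\rceil+3)$-approximation for the sum of transmit and computation power, in the absence of per-BS budgets.
4. We exhibit networks with $E<1$ on which the method of [1] loses a factor $K-1$, while ours loses at most a factor 4.

### A. Related Works

Joint selection of serving BSs and beamformers has been approached through sparsity penalties [1]–[3] and mixed-integer conic programming [4]. The case of one BS per user can be solved optimally under a sum-power objective [5]. To our knowledge, no channel-independent bound on $P(r)/P(m)$ for $r<K$ has been given.

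The load $e_k$ is the effective bandwidth of [6], [7]. For channels in general position and unlimited power, $M$ antennas support the targets exactly when $E<M$ [8]. This already gives the feasibility threshold $r>E$ for generic single-antenna BSs. It does not bound the power, which is our subject.

The closest power bound concerns zero forcing. Keeping $r$ suitable antennas out of $N$ increases the zero-forcing power by at most $(N-K+1)/(r-K+1)$ [9], [10], but this requires $r\ge K$. Sparsity bounds for relaxations of sparse ridge regression [11], including the recent tight bound [12], similarly pay for the rank of the data. Here that rank can be $K$.

Building on proportional volume sampling [13], Dereziński *et al.* [14] replaced the rank by a data-dependent effective dimension. Their guarantee needs subsets at least four times that dimension and loses a factor in mean squared error. In an interference-limited network, extra power need not repair such a loss.

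We use the distribution of [14], conditioned on its size, together with the expected-inverse formula of [15] and derandomization in the manner of [16]. We also use uplink–downlink duality [17] and joint power control and reassignment [18]. The new step is a dichotomy: either sampling finds a small cluster for the current user, or it finds one on which some user can lower its power. This replaces the data-dependent dimension by $E$, with no loss in SINR.

### B. Organization

Section II sets up the problem, Section III describes the algorithm, and Section IV states its guarantees. Section V gives examples and Section VI concludes. Most proofs are in the appendices.

### C. Notation

The subvector and principal submatrix indexed by $S$ are $x_S$ and $B_S$. In $\mathbb C^{NL}$, a set of BSs stands for all their antennas. Vector inequalities are entrywise, and $\succeq$ is the semidefinite order. Running times count exact arithmetic operations, including square roots.

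## II. System Model and Problem Formulation

### A. System Model

As in [1], $N$ BSs with $L$ antennas each serve $K$ single-antenna users. Let $h_{nk},v_{nk}\in\mathbb C^L$ be the channel and beamformer from BS $n$ to user $k$, stacked into $h_k,v_k\in\mathbb C^{NL}$. We absorb the noise levels $\sigma_k$ and amplifier efficiencies $\eta_n$ by replacing $h_{nk}$ with $\sqrt{\eta_n}h_{nk}/\sigma_k$ and $v_{nk}$ with $v_{nk}/\sqrt{\eta_n}$.

The requirement $\mathrm{SINR}_k\ge\gamma_k>0$ then reads
$$|h_k^{\sf H}v_k|^2\ge e_k\Big(1+\sum_{l=1}^K|h_k^{\sf H}v_l|^2\Big).\tag{1}$$
A design $v$ is *admissible* if (1) holds for all $k$. Task $k$ has one replica at each BS in $\mathcal N_k(v)=\{n:v_{nk}\ne0\}$. The consumed powers are
$$P_n(v)=\sum_k\|v_{nk}\|^2,\qquad P_{\rm trans}(v)=\sum_nP_n(v),\qquad P_{\rm comp}(v)=\sum_kc_k|\mathcal N_k(v)|.$$
The cost $c_k>0$ does not depend on the BS, as is also the case in the simulations of [1]. Theorems 1–3 do not involve these costs.

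### B. Problem Formulation and Analysis

We study
$$P(r)=\min\{P_{\rm trans}(v): v\text{ admissible},\ |\mathcal N_k(v)|\le r\ \text{ for all }k\},$$
with $P(r)=\infty$ if there is no such design, and
$$\mathrm{OPT}=\min\{P_{\rm trans}(v)+P_{\rm comp}(v): v\text{ admissible}\}.$$
The formulation in [1] also bounds each $P_n(v)$. We treat those constraints in Section IV-C.

### C. A Fractional Replication Framework

A *fractional design* is a pair $(v,z)$ in which $v$ is admissible, $z\in[0,1]^{N\times K}$, and $z_{nk}>0$ whenever $v_{nk}\neq0$. Put
$$\nu_k=\sum_{n\in\mathcal N_k(v)}\frac{\|v_{nk}\|^2}{z_{nk}},\qquad \Phi(v,z)=\sum_k\nu_k,\qquad s_k=\sum_nz_{nk}.$$
The perspective relaxation (cf. [4]) is
$$\mathrm{OPT}_{\rm rel}=\min\Big\{\Phi(v,z)+\sum_kc_ks_k:\ (v,z)\text{ fractional},\ s_k\ge1\text{ for all }k\Big\}.\tag{2}$$
After the usual phase rotation, this is a second-order cone program. Binary choices of $z$ show that $\mathrm{OPT}_{\rm rel}\le\mathrm{OPT}$. Dropping the constraints $z\le1$ and $s_k\ge1$ and minimizing over $z$ gives the mixed $\ell_{1,2}$ surrogate of [1], so (2) is at least as strong as that surrogate.

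## III. A Volume Sampling Based Three-stage Task Selection Framework

This section shows how to turn a fractional design into one with few replicas and no larger transmit power than $\Phi$.

### A. The Virtual Uplink

We use the following standard form of duality [17].

**Lemma 1.** *Given $u_1,\dots,u_K\in\mathbb C^{NL}$ and a positive vector $\nu$, let $M_{kk}=|h_k^{\sf H}u_k|^2/\gamma_k$ and $M_{kl}=-|h_k^{\sf H}u_l|^2$ for $l\neq k$. Suppose that $Mp\ge\mathbf 1$ or $M^{\sf T}q\ge\nu$ has a nonnegative solution. Then $p^\circ=M^{-1}\mathbf 1$ and $q^\circ=M^{-\sf T}\nu$ are positive, they are the least solutions of the two systems, and $\nu^{\sf T}p^\circ=\mathbf 1^{\sf T}q^\circ$.*

*Proof.* A square matrix with nonpositive off-diagonal entries that maps some nonnegative vector to a positive vector has a nonnegative inverse [19, Ch. 6]. Hence $M^{-1}\ge0$, and all the claims follow. ∎

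For uplink powers $q>0$, let $A(q)=\sum_lq_lh_lh_l^{\sf H}$. The *share* of user $k$ in a set $S$ of BSs is
$$a_k(S,q)=\max_{u}\frac{q_k|h_k^{\sf H}u|^2}{\|u\|^2+u^{\sf H}A(q)u}=q_kh_{k,S}^{\sf H}\big(I+A(q)_S\big)^{-1}h_{k,S},\tag{3}$$
where $u\neq0$ ranges over vectors supported on $S$.

The corresponding uplink SINR is $\Gamma_k=a_k/(1-a_k)$. It equals the maximum in (3) with the $k$th term removed from $A(q)$. Thus $\Gamma_k$ is linear in $q_k$, nonincreasing in the other powers, and at most $q_k\|h_k\|^2$. Moreover, $\Gamma_k\ge\gamma_k$ if and only if $a_k\ge e_k$.

### B. Volume Sampling for Selecting Base Stations

**Lemma 2.** *Let $G\succeq0$ be $m\times m$, $g\in\mathbb C^m$, $z\in(0,1)^m$ and $Z=\operatorname{diag}(z)$. Let $1\le\tau\le r<m$ be integers, and define*
$$f(S)=g_S^{\sf H}(I+G_S)^{-1}g_S,\qquad d(S)=\operatorname{tr}\big[G_S(I+G_S)^{-1}\big].$$
*Let $b=1+\sum_nz_n$. If all $z_n$ equal $\zeta$, one may instead take*
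$$b=\zeta\Big[m-r+1+\Big(1-\frac1r\Big)(m-r)\frac{\zeta}{1-\zeta}\Big].\tag{4}$$
*One can compute, deterministically in polynomial time, sets $S$ and $T$ with $|S|=r$ and $|T|=\tau$ such that*
$$f(S)\ge g^{\sf H}(Z^{-1}+G)^{-1}g\qquad\text{or}\qquad d(T)\ge\tau(1-b/r).$$

*Proof.* See Appendix A.

In our application, $q_kf$ bounds the share of user $k$ from below, and $d$ bounds the sum of all shares from below. If $d(T)>E$, some user receives more from $T$ than it needs.

### C. The Three-stage Approach

The input consists of a fractional design $(v,z)$ with all $z_{nk}<1$, positive integer replica limits $r_k$, and a tolerance $\delta>0$. Let $\tau=\min_kr_k$ and $m_k=|\mathcal N_k(v)|$.

**Stage 1: Uplink Initialization.** Apply Lemma 1 with $u_k=v_k$ and the weights $\nu_k$ of Section II-C, and set $q^*=q^\circ$. Since $p=\mathbf 1$ solves $Mp\ge\mathbf 1$, we obtain
$$\sum_kq_k^*\le\Phi(v,z),\qquad q_k^*|h_k^{\sf H}v_k|^2=e_k\big(\nu_k+v_k^{\sf H}A(q^*)v_k\big).\tag{5}$$

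**Stage 2: Task Selection.** Let $J_k$ be the $NL\times m_k$ matrix whose column $n\in\mathcal N_k(v)$ equals $v_{nk}/\|v_{nk}\|$ in block $n$ and vanishes elsewhere. Its columns are orthonormal. Run Algorithm 1.

> **Algorithm 1: Task selection with descending powers**
>
> Set $q=q^*$. While some user $k$ has no assigned set $S_k$:
> 1. If $m_k\le r_k$, assign $S_k=\mathcal N_k(v)$ and start the next iteration.
> 2. Apply Lemma 2 with $G=J_k^{\sf H}A(q)J_k$, $g=J_k^{\sf H}h_k$, weights $(z_{nk})_{n\in\mathcal N_k(v)}$, and sizes $r_k$ and $\tau$, to obtain $S$ and $T$.
> 3. If $a_k(S,q)\ge e_k$, assign $S_k=S$.
> 4. Otherwise, choose any user $l$ with $a_l(T,q)\ge(1+\delta)e_l$. Assign $S_l=T$, replacing any earlier assignment, and set $q_l\leftarrow q_l\gamma_l/\Gamma_l(T,q)$.

Step 4 may move task $l$ to BSs that did not serve it in $v$.

**Stage 3: Downlink Recovery.** Let $u_k$ be a unit maximizer in (3) for $S_k$ and the final $q$. Apply Lemma 1 with $\nu=\mathbf 1$, and output $\hat v_k=\sqrt{p_k^\circ}\,u_k$.

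## IV. Worst-case Performance Analysis

### A. Correctness and Termination

**Theorem 1.** *For each $k$ with $m_k>r_k$, let $b_k$ be a value of $b$ allowed by Lemma 2 in Step 2, and suppose that*
$$\frac{b_k}{r_k}+\frac{(1+\delta)E}{\tau}\le1.\tag{6}$$
*Then the three stages return an admissible $\hat v$ with $|\mathcal N_k(\hat v)|\le r_k$ for all $k$ and $P_{\rm trans}(\hat v)\le\Phi(v,z)$. Algorithm 1 takes at most*
$$K+\sum_k\frac{\log\big(\Phi(v,z)\|h_k\|^2/\gamma_k\big)}{\log(1+\delta)}\tag{7}$$
*iterations.*

*Proof.* See Appendix B.

The running time is therefore polynomial in the dimensions, in $1/\delta$, and in the logarithms of the ratios $\Phi\|h_k\|^2/\gamma_k$.

### B. The Price of Limited Replication

For integers $1\le r<m$, let $\rho^*(m,r,E)$ be the supremum of $P(r)/P(m)$ over all networks with total load $E$ and $P(m)<\infty$. The channels, the individual targets, and $N$, $K$, $L$ are arbitrary. The following is our main result.

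**Theorem 2.**

*(i) If $E<r$, then*
$$\frac{m-E}{r-E}\ \le\ \rho^*(m,r,E)\ \le\ \rho(m,r,E):=\frac{m-E+E/r}{r-E}.$$
*For $r=1$ the upper bound is exact: $\rho^*(m,1,E)=m/(1-E)$.*

*(ii) If $E\ge r$, some network of load $E$ has $P(m)<\infty$ and $P(r)=\infty$.*

*Proof.* See Appendix C.

Taking $m=N$ shows that $\lfloor E\rfloor+1$ replicas per task suffice for every feasible set of targets. By (ii), no smaller number always suffices. The proof is constructive: starting from the full-cooperation optimum, the algorithm achieves the factor $\rho(N,r,(1+\delta)E)$ whenever $(1+\delta)E<r<N$.

### C. Per-BS Power Constraints

One cannot impose the factor $\rho$ at every BS and also keep $r$ replicas per task. For example, take one user whose signal is the sum of $m$ equal amplitudes. If each BS may raise its power by at most $\rho(m,1,E)$, at least $\sqrt{m(1-E)}$ BSs must remain. The bound does survive if replicas are counted in total.

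**Theorem 3.** *Let $E<r<m\le N$, and let $v$ be admissible with at most $m$ replicas per task. There is an admissible $\hat v$ with*
$$\sum_k|\mathcal N_k(\hat v)|\le r(K+N),\qquad P_n(\hat v)\le\rho(m,r,E)\,P_n(v)\quad\text{for every }n.$$

*Proof.* See Appendix D.

Suppose full cooperation meets the targets with a fraction $1/\rho(N,r,E)$ of every power budget. Then the constraint set of [1] contains a design with at most $r(K+N)$ replicas. For $N\le K$, this is at most $2r$ per task on average.

### D. Overall Power Consumption

**Theorem 4.** *Let $(v,z)$ be feasible for (2), let $0<\varepsilon\le1$, and put $\bar s=\sum_kc_ks_k/\sum_kc_k$. With $\delta=3/(4E)$ and suitable limits $r_k$, the framework applied to $(v,z/(1+\varepsilon))$ returns an admissible $\hat v$ with $P_{\rm trans}(\hat v)\le(1+\varepsilon)\Phi(v,z)$ and*
$$\frac{P_{\rm comp}(\hat v)}{\sum_kc_k}\le\min\Big\{(\lceil E\rceil+3)\,\bar s,\ \ \big(\sqrt{\bar s+1}+\sqrt{E+1}\big)^2+1\Big\}.$$
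*In particular, if $(v,z)$ solves (2), the overall power of $\hat v$ is at most $(\lceil E\rceil+3)\,\mathrm{OPT}_{\rm rel}$.*

*Proof.* See Appendix E.

By the second term, the relative loss in computation power vanishes as $\bar s/(E+1)\to\infty$. Per-BS budgets can only raise the optimum, so the approximation ratio also holds under such budgets whenever $\hat v$ respects them.

## V. Examples

### A. Size of the Bounds

One hundred users with targets of $-15$ dB have load $E\approx3.07$. Whenever these targets are feasible, four replicas per task suffice. At this load, Theorem 2 gives the following worst-case ratios $P(r)/P(32)$.

| $r$ | 3 | 4 | 8 | 16 |
|---|---|---|---|---|
| Lower bound | $\infty$ | 30.9 | 5.86 | 2.23 |
| Upper bound | $\infty$ | 31.8 | 5.95 | 2.26 |

The simulations of [1] have $N=8$ and $E\ge7.5$. There our guarantee permits full replication and gives no saving.

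### B. Tightness of the Rounding

**Proposition 1.** *For every $E>0$, there is a feasible network of load $E$ in which every admissible design has at least $KE/9$ replicas. With $c_k=c$ for all $k$, it satisfies $\liminf_{c\to\infty}\mathrm{OPT}/\mathrm{OPT}_{\rm rel}\ge E/9$.*

*Proof.* See Appendix F.

Together with Theorems 2 and 4, this shows that the worst-case number of replicas needed is $\Theta(K(1+E))$, and that the worst-case integrality gap of (2) is $\Theta(1+E)$.

### C. Comparison with the Log-sum Method

The method of [1] first iterates
$$v^{[i+1]}=\arg\min_{v\in\mathcal C}\ \sum_{n,k}w^{[i]}_{nk}\|v_{nk}\|+\frac\beta2\|v-v^{[i]}\|^2 .$$
Here $\beta>0$, and $\mathcal C$ consists of the designs that satisfy the power budgets and the conic form of (1). The weights start at 1. With equal costs and efficiencies, later weights are a fixed positive function of $\|v^{[i]}_{nk}\|$. The method then sorts the pairs $(n,k)$ by decreasing $\|h_{nk}\|\|v_{nk}\|$ and executes the shortest feasible prefix.

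**Proposition 2.** *Let $N=K\ge2$, $L=1$, $\eta_n=1$, $c_k=c$ and $h_k=\alpha f_k$, where $f_k$ is the $k$th column of the unitary Fourier matrix. Suppose $E<1$ and $\gamma_K<\gamma_k$ for all $k<K$. Fix positive power budgets and take $\alpha$ sufficiently large. Started from zero or from the full-cooperation optimum, the method of [1] uses more than $K-1$ times the optimal overall power. The design of Theorem 4, obtained from a solution of (2), respects the budgets and uses at most 4 times the optimum.*

*Proof.* See Appendix G.

This is consistent with [1], whose guarantees concern stationarity in the first stage.

## VI. Conclusion

The total load $E$ determines how many replicas cooperative edge inference can need. Up to the term $E/r$, it also determines how much transmit power further replicas can save. Two questions remain open: the exact value of $\rho^*$ for $r\ge2$, and whether an approximation ratio depending only on $E$ is achievable under binding per-BS budgets.

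## Appendix A: Proof of Lemma 2

Let $D=Z(I-Z)^{-1}$, with diagonal entries $D_n$, and write
$$B=D^{1/2}(I+G)D^{1/2}=U\operatorname{diag}(\lambda)U^{\sf H}\succ0$$
with $U$ unitary. Let $\chi_j$ be the $j$th elementary symmetric polynomial, with $\chi_0=1$ and $\chi_{-1}=0$. Let $\lambda_{-i}$ be $\lambda$ without its $i$th entry.

Give each set $S$ of size $j$ the probability $\det B_S/\chi_j(\lambda)$. Denote expectation under this distribution by $\mathbb E_j$, and the probability that $n\in S$ by $\pi_{n,j}$. Then $\sum_n\pi_{n,j}=j$.

*Expected inverse.* For any vector $x$ and real $t$,
$$\sum_{|S|=j}\det(B+txx^{\sf H})_S=\sum_{|S|=j}\det B_S\,\big(1+t\,x_S^{\sf H}B_S^{-1}x_S\big).$$
The left side depends only on the eigenvalues of $B+txx^{\sf H}$. Evaluating it in the eigenbasis of $B$ shows that the coefficient of $t$ is $\sum_i|(U^{\sf H}x)_i|^2\chi_{j-1}(\lambda_{-i})$.

Now use $\chi_j(\lambda)=\lambda_i\chi_{j-1}(\lambda_{-i})+\chi_j(\lambda_{-i})$ and pad $B_S^{-1}$ with zeros. For $1\le j<m$, this gives the formula of [15]:
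$$\mathbb E_j[B_S^{-1}]=U\operatorname{diag}\Big(\frac1{\lambda_i+\theta_{i,j}}\Big)U^{\sf H},\qquad\theta_{i,j}=\frac{\chi_j(\lambda_{-i})}{\chi_{j-1}(\lambda_{-i})}.\tag{8}$$

*Monotonicity of the marginals.* Put $w_i=\chi_{r-2}(\lambda_{-i})/\chi_{r-1}(\lambda_{-i})$. Newton's inequality in $m-1$ variables gives
$$w_i\theta_{i,r}\le\kappa:=\frac{(r-1)(m-r)}{r(m-r+1)}<1.\tag{9}$$
For $r=1$, both $w_i$ and $\kappa$ are zero. For $r\ge2$, (9) implies $\theta_{i,r}\le\theta_{i,r-1}$.

The $n$th diagonal entry of the padded $B_S^{-1}$ times $B$ is the indicator of $n\in S$. Hence $\pi_{n,j}=\sum_i|U_{ni}|^2\lambda_i/(\lambda_i+\theta_{i,j})$, and so
$$\pi_{n,r}\ge\pi_{n,r-1}.\tag{10}$$
This also holds for $r=1$, since $\pi_{n,0}=0$.

*Case 1: $\theta_{i,r}\le1$ for all $i$.* Put $x=D^{1/2}g$, so that $f(S)=x_S^{\sf H}B_S^{-1}x_S$. By (8) and $D^{-1}+I=Z^{-1}$,
$$\mathbb E_rf(S)\ge x^{\sf H}(I+B)^{-1}x=g^{\sf H}(Z^{-1}+G)^{-1}g.$$

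*Case 2: $\theta_{i,r}>1$ for some $i$.* By (9), $w_i\le\kappa$. Therefore
$$R:=\frac{\chi_r(\lambda)}{\chi_{r-1}(\lambda)}=\frac{\theta_{i,r}+\lambda_i}{1+w_i\lambda_i}\ge\frac{1+\lambda_i}{1+\kappa\lambda_i}\ge1.\tag{11}$$
Let $y_n$ be the expectation under $\mathbb E_r$ of the $n$th diagonal entry of the padded $(I+G_S)^{-1}$. Then $y_n\le\pi_{n,r}$ and $\sum_ny_n=r-\mathbb E_rd(S)$. For $n\in S$, Cramer's rule shows that this entry equals $D_n\det B_{S\setminus n}/\det B_S$. Summing over $S$ gives
$$y_n=D_n(1-\pi_{n,r-1})/R.\tag{12}$$
Since $R\ge1$, we have $(1-z_n)y_n\le z_n(1-\pi_{n,r-1})$. Using $y_n\le\pi_{n,r}$ and (10),
$$y_n\le z_n(1+\pi_{n,r}-\pi_{n,r-1})\le z_n+\pi_{n,r}-\pi_{n,r-1}.$$
Thus $\sum_ny_n\le1+\sum_nz_n$.

If all $z_n=\zeta$, then $\lambda_i\ge D_1=\zeta/(1-\zeta)$. The function $(1+\lambda)/(1+\kappa\lambda)$ is increasing, so (11) and (12) give
$$\sum_ny_n=\frac{D_1(m-r+1)}R\le\zeta(m-r+1)(1+\kappa D_1),$$
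and the right side equals (4). For either choice of $b$, Case 2 therefore yields $\mathbb E_rd(S)\ge r-b$.

*Derandomization.* Both $f(S)$ and $r-d(S)$ have the form $\operatorname{tr}(B_S^{-1}Y_S)$, with $Y=D^{1/2}gg^{\sf H}D^{1/2}$ and $Y=D$ respectively. For sets $F\subseteq F'$, let $\Pi$ be the diagonal matrix on $F'$ that is 0 on $F$ and 1 elsewhere. Then
$$\det\big(\Pi+t(B+uY)_{F'}\big)=\sum_{F\subseteq S\subseteq F'}t^{|S|}\det(B+uY)_S.$$
The ratio of the coefficients of $t^ru$ and $t^r$ is the expectation of $\operatorname{tr}(B_S^{-1}Y_S)$ given $F\subseteq S\subseteq F'$. Interpolation computes these coefficients in polynomial time.

The method of conditional expectations, deciding one element at a time, now gives sets $S$ and $S'$ of size $r$ with $f(S)\ge\mathbb E_rf$ and $d(S')\ge\mathbb E_rd$.

*Reduction to size $\tau$.* Let $T\subseteq S'$ index the $\tau$ smallest diagonal entries of $(I+G_{S'})^{-1}$. The Schur complement formula gives $(I+G_T)^{-1}\preceq\big((I+G_{S'})^{-1}\big)_T$. Taking traces,
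$$\tau-d(T)\le\frac\tau r\big(r-d(S')\big).$$
In Case 1, $S$ satisfies the first alternative of the lemma. In Case 2, $T$ satisfies the second. ∎

## Appendix B: Proof of Theorem 1

We maintain three invariants:

- $0<q\le q^*$;
- $q_k=q_k^*$ for every unassigned user;
- $\Gamma_k(S_k,q)\ge\gamma_k$ for every assigned user.

They hold initially. If $k$ is unassigned, the first two invariants and (5) give
$$\frac{q_k|h_k^{\sf H}v_k|^2}{\nu_k+v_k^{\sf H}A(q)v_k}\ge e_k.\tag{13}$$
Since $\nu_k\ge\|v_k\|^2$, Step 1 preserves the invariants. Step 3 preserves them by its test.

Suppose Step 4 is reached. Put $g_l=J_k^{\sf H}h_l$, so that $G=\sum_lq_lg_lg_l^{\sf H}$. For $F\subseteq\mathcal N_k(v)$, restrict $u$ in (3) to the span of the columns of $J_k$ indexed by $F$. This gives $a_l(F,q)\ge q_lg_{l,F}^{\sf H}(I+G_F)^{-1}g_{l,F}$ for every $l$. Consequently,
$$a_k(S,q)\ge q_kf(S),\qquad\sum_la_l(T,q)\ge d(T).\tag{14}$$

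Let $x=(\|v_{nk}\|)_{n\in\mathcal N_k(v)}$. Then $J_kx=v_k$ and $x^{\sf H}Z^{-1}x=\nu_k$. By the Cauchy–Schwarz inequality and (13),
$$q_kg^{\sf H}(Z^{-1}+G)^{-1}g\ge\frac{q_k|g^{\sf H}x|^2}{x^{\sf H}(Z^{-1}+G)x}\ge e_k.$$
The first alternative of Lemma 2 would therefore have passed the test in Step 3. So the second alternative holds, and (6) and (14) give
$$\sum_la_l(T,q)\ge(1+\delta)E=\sum_l(1+\delta)e_l.$$

Hence the user $l$ required in Step 4 exists, and it satisfies $\Gamma_l(T,q)\ge(1+\delta)\gamma_l$. The update divides $q_l$ by at least $1+\delta$ and leaves $\Gamma_l(T,q)=\gamma_l$. It cannot reduce the SINR of another user. The invariants persist, and $|T|=\tau\le r_l$.

At most $K$ iterations end in Step 1 or Step 3, because each assigns a new user. After an update in Step 4, $q_l\ge\gamma_l/\|h_l\|^2$. By (5), the initial value lies between $\gamma_l/\|h_l\|^2$ and $\Phi$. This proves (7).

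At termination, $q$ solves $M^{\sf T}q\ge\mathbf 1$ for the vectors $u_k$ of Stage 3. By Lemma 1, $\hat v$ is admissible and
$$P_{\rm trans}(\hat v)=\mathbf 1^{\sf T}p^\circ=\mathbf 1^{\sf T}q^\circ\le\mathbf 1^{\sf T}q\le\mathbf 1^{\sf T}q^*\le\Phi(v,z).\qquad∎$$

## Appendix C: Proof of Theorem 2

*Upper bound.* Let $v$ attain $P(m)$, and choose $\delta>0$ with $E'=(1+\delta)E<r$. Set $r_k=r$ for all $k$. On the support of $v$, set
$$z_{nk}=\zeta:=\frac{r-E'}{m-E'+E'/r}\in(0,1),$$
and set $z_{nk}=0$ elsewhere. Then $\Phi=P(m)/\zeta$ and $(m-r)\zeta/(1-\zeta)\le r-E'$.

Expression (4) increases with $m$, and $m_k\le m$. Therefore
$$b_k\le\zeta\big[m-r+1+(1-1/r)(r-E')\big]=\zeta\,(m-E'+E'/r)=r-E'.$$
This is condition (6). Theorem 1 gives $P(r)\le\rho(m,r,E')P(m)$, and we let $\delta\to0$.

*Lower bound.* For $E<m$, take $N=K=m$, $L=1$ and $e_k=E/m$. Let $h_k=f_k$ be the columns of the unitary Fourier matrix. The design $v_k=\sqrt{\gamma_k}f_k$ shows that $P(m)\le mE/(m-E)$.

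Let $v$ be admissible with at most $r$ replicas per task and transmit power $P$. Then $|f_k^{\sf H}v_k|^2\le(r/m)\|v_k\|^2$ and $\sum_k|f_k^{\sf H}v_l|^2=\|v_l\|^2$. Summing (1) over $k$ gives
$$\frac rmP\ge E+\frac EmP.\tag{15}$$
For $E<r$, this yields $P(r)\ge mE/(r-E)$, which proves the lower bound in (i).

For $E=r$, inequality (15) is impossible. For $E>r$, start from the network of load $r$ and add isolated single-user cells with total load $E-r$. This proves (ii).

*Exactness for $r=1$.* Use the same network with $h_1=\alpha f_1$, $e_1=t\in(0,E)$, and $e_k=(E-t)/(m-1)$ for $k>1$. With one replica per task, $|f_k^{\sf H}v_l|^2=\|v_l\|^2/m$ for all $k$ and $l$.

Divide the first constraint in (1) by $\alpha^2$ and add the others. This gives $(1-E)P(1)/m\ge t/\alpha^2$. Orthogonal beams give
$$P(m)\le \frac{t}{(1-t)\alpha^2}+\sum_{k>1}\gamma_k.$$
Letting $\alpha\to0$ and then $t\to0$ shows that $\rho^*(m,1,E)\ge m/(1-E)$. ∎

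## Appendix D: Proof of Theorem 3

Consider families $W$ of matrices $W_{k,S}\succeq0$, indexed by users $k$ and sets $S$ of $r$ BSs, with $W_{k,S}$ supported on $S$. Write $W_k=\sum_SW_{k,S}$, and let $P_n(W)$ be the trace of the $n$th diagonal block of $\sum_kW_k$. Call $W$ admissible if
$$h_k^{\sf H}W_kh_k\ge\gamma_k\Big(1+\sum_{l\ne k}h_k^{\sf H}W_lh_k\Big)\quad\text{for all }k.\tag{16}$$
Every admissible design with at most $r$ replicas per task gives such a family, with $W_k=v_kv_k^{\sf H}$.

Let $\mathcal U\subseteq\mathbb R_+^N$ consist of the vectors that dominate $(P_n(W))_n$ for some admissible $W$. This set is convex, and it is nonempty by Theorem 2. It is closed because bounded powers bound the matrices $W_{k,S}$.

We claim that $\bar p=(\rho P_n(v))_n$ lies in $\mathcal U$, where $\rho=\rho(m,r,E)$. Otherwise, some $\mu$ satisfies
$$\mu^{\sf T}\bar p<\inf_{x\in\mathcal U}\mu^{\sf T}x.$$
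Since $\mathcal U$ is closed upward, $\mu\ge0$. Since $\mathcal U\subseteq\mathbb R_+^N$, increasing $\mu$ slightly preserves the inequality, so we may assume $\mu>0$.

Apply Theorem 2 to the channels $h_{nk}/\sqrt{\mu_n}$, in the variables $\sqrt{\mu_n}v_{nk}$. The load is unchanged. We obtain an admissible design $v'$ with at most $r$ replicas per task and $\sum_n\mu_nP_n(v')\le\mu^{\sf T}\bar p$. This contradiction proves the claim.

Choose an admissible $W$ with $P_n(W)\le\bar p_n$ for all $n$, and replace each $W_{k,S}$ by $t_{k,S}W_{k,S}$ with $t\ge0$. The power bounds and (16) become $K+N$ linear inequalities in $t$, satisfied by $t=\mathbf 1$. The resulting polyhedron lies in the nonnegative orthant, so it has a vertex. At a vertex, at most $K+N$ coordinates are nonzero.

For the family given by that vertex, set
$$\hat v_k=\frac{W_kh_k}{\sqrt{h_k^{\sf H}W_kh_k}}.$$
Then $|h_k^{\sf H}\hat v_k|^2=h_k^{\sf H}W_kh_k$, and $\hat v_k\hat v_k^{\sf H}\preceq W_k$ by the Cauchy–Schwarz inequality. The signal powers are preserved, while the interference and the BS powers do not increase. Finally, $\hat v_k$ is supported on the union of the sets $S$ with $t_{k,S}>0$. There are therefore at most $r(K+N)$ replicas. ∎

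## Appendix E: Proof of Theorem 4

Dividing $z$ by $1+\varepsilon$ makes every weight less than 1 and multiplies $\Phi$ by $1+\varepsilon$. In terms of the original $s_k\ge1$, Lemma 2 allows $b_k\le s_k+1$. Also, $(1+\delta)E=E+3/4$. We verify (6) for two choices of limits and use the one with the smaller $\sum_kc_kr_k$.

*First choice.* Let $\tau_0=\lceil E\rceil+3\ge4$ and $r_k=\lfloor\tau_0s_k\rfloor$. Then $r_k\ge\tau_0\max\{1,s_k-1/4\}$. It follows that $\tau\ge\tau_0$ and $(s_k+1)/r_k\le9/(4\tau_0)$. The left side of (6) is at most $(E+3)/\tau_0\le1$, and the $c$-weighted average of the $r_k$ is at most $\tau_0\bar s$.

*Second choice.* Put
$$E_1=E+1,\qquad y_0=\sqrt{E_1(\bar s+1)},\qquad \tau_0=\lceil E_1+y_0\rceil,\qquad y=\tau_0-E_1\in[y_0,y_0+1).$$
Let $r_k=\tau_0+\lfloor\tau_0(s_k+1)/y\rfloor$. Then $\tau\ge\tau_0$ and $(s_k+1)/r_k\le y/\tau_0$, so (6) holds. The weighted average of the $r_k$ is at most
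$$(E_1+y)\Big(1+\frac{\bar s+1}y\Big)\le E_1+(\bar s+1)+2y_0+1=\big(\sqrt{\bar s+1}+\sqrt{E_1}\big)^2+1.$$

Theorem 1 now gives both stated bounds. The last assertion follows because $1+\varepsilon\le\lceil E\rceil+3$. ∎

## Appendix F: Proof of Proposition 1

Take an integer $N>E$, with $L=1$, $K=2^N$ and $e_k=E/K$. Let the channels be all the vectors in $\{\pm1\}^N$. Expanding the second and fourth moments shows that, for every $u\in\mathbb C^N$,
$$\sum_l|h_l^{\sf H}u|^2=K\|u\|^2,\qquad\sum_l|h_l^{\sf H}u|^4\le3K\|u\|^4.\tag{17}$$
For $v_k=th_k$, condition (1) becomes $t^2N^2\ge E/K+t^2EN$, which holds for large $t$. The network is therefore feasible.

Let $v$ be admissible. For $x\ge0$, let $V=\{k:|\mathcal N_k(v)|\le x\}$ and $\varphi(x)=1-|V|/K$. By (17) and the Cauchy–Schwarz inequality applied to the users outside $V$,
$$\sum_{l\in V}|h_l^{\sf H}u|^2\ge K\big(1-\sqrt{3\varphi(x)}\big)\|u\|^2.$$
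Sum (1) over the users in $V$, keeping only their beams on the right side. Since $|h_k^{\sf H}v_k|^2\le x\|v_k\|^2$ for $k\in V$,
$$x\sum_{k\in V}\|v_k\|^2\ge E\big(1-\sqrt{3\varphi(x)}\big)\sum_{k\in V}\|v_k\|^2.$$
Thus $\varphi(x)\ge(1-x/E)^2/3$ for $x\le E$. This bound is trivial if $V$ is empty. The average number of replicas is $\int_0^\infty\varphi(x)\,dx\ge E/9$.

Consequently $\mathrm{OPT}\ge cKE/9$. Taking $z_{nk}=1/N$ gives $\mathrm{OPT}_{\rm rel}\le NP(N)+cK$. Let $c\to\infty$. ∎

## Appendix G: Proof of Proposition 2

Let $v_k^\circ=\sqrt{\gamma_k}f_k/\alpha$. For large $\alpha$, this design lies in $\mathcal C$. Every $v\in\mathcal C$ satisfies $|f_k^{\sf H}v_k|\ge\sqrt{\gamma_k}/\alpha$, and all entries of $f_k$ have modulus $K^{-1/2}$. Hence
$$\|v_k\|_1\ge\|v_k^\circ\|_1,\qquad \|v_k\|_2\ge\|v_k^\circ\|_2.$$
In particular, $v^\circ$ is the full-cooperation optimum in $\mathcal C$.

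Suppose the weights do not depend on $n$ and the proximal center is $0$ or $v^\circ$. Then $v^\circ$ minimizes both terms of the subproblem, and strong convexity makes it the unique minimizer. The initial weights do not depend on $n$, and neither do the weights computed from $0$ or $v^\circ$. The first stage therefore returns $v^\circ$.

The priority of the pair $(n,k)$ is then proportional to $\sqrt{\gamma_k}$. All $K(K-1)$ pairs with $k<K$ precede those of user $K$. A feasible prefix must serve user $K$, so it costs at least $(K(K-1)+1)c$.

By Theorem 2, $P(1)\le KP(K)/(1-E)=O(\alpha^{-2})$. For large $\alpha$, a design with one replica per task respects the budgets and costs $Kc+O(\alpha^{-2})$. The ratio therefore exceeds $K-1$ for large $\alpha$.

Finally, $\mathrm{OPT}_{\rm rel}\le Kc+O(\alpha^{-2})$ and $s_k\ge1$, so a solution of (2) has $\Phi=O(\alpha^{-2})$. The output of Theorem 4 thus respects the budgets, and its ratio is at most $\lceil E\rceil+3=4$. ∎
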